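# Universal Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

We present universal thinning, an online rule for compressing a sample that applies to any class $\mathcal F$ of test functions and any target distribution $\mathbb P$. From each block of i.i.d. input points the rule keeps one, immediately and irrevocably. It does not know $\mathbb P$ and uses no kernel. After $N$ blocks, its expected worst-case integration error relative to the input is at most $C\log^{15}(eN)\,H_N/N$. Here $C$ is universal, and $H_N$ is the largest, over $k\le N$, of the expected imbalance of the best split of $2k$ i.i.d. points into equal halves.

This rate is optimal up to logarithmic factors in two senses. For every $\mathcal F$ and every $\mathbb P$, no online halving rule has error below $H_N/(6N)$, even if it knows $\mathbb P$. For every $\mathcal F$, no offline thinning procedure has a better rate for the worst target. A similar guarantee holds for fast-mixing Markov chains. The underlying result concerns i.i.d. vectors in an arbitrary normed space: signs chosen online match the largest offline discrepancy of any prefix, up to a polylogarithmic factor that depends on neither the dimension nor the distribution.

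**Keywords:** coresets, distribution compression, integral probability metric, online vector balancing, thinning

## 1 Introduction

A Monte Carlo method estimates an expectation $\mathbb Pf$ by the average $\mathbb P_nf$ over $n$ sample points. When $f$ is costly to evaluate, the sample is first thinned to $N\ll n$ points. Keeping every $(n/N)$-th point leaves an error of order $N^{-1/2}$. Dwivedi and Mackey (2024) showed that a careful choice does much better. Their *kernel thinning* has error $N^{-1}$ up to logarithms, uniformly over the unit ball of a reproducing kernel Hilbert space (RKHS). This guarantee requires a square-root kernel and light tails. The first stage of their algorithm is online, and an online rule lets a downstream simulation start as soon as its point is selected.

That algorithm relies on a Hilbert geometry supplied by the user. Many error measures, such as the largest error over all halfspaces, come with no such geometry. Even for a kernel, a bound in terms of tail decay does not tell us what is possible for the target at hand. This paper determines, up to logarithmic factors, how well a sample can be halved online for every function class and every target. A single algorithm attains that accuracy, and it has the same guarantee at every compression ratio.

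### 1.1 Thinned IPM coresets

**Definition 1 (Integral probability metric; Müller, 1997).** For a class $\mathcal F$ of functions and a signed measure $\mu$, let $\|\mu\|=\sup_{f\in\mathcal F}|\mu f|$. The *integral probability metric* (IPM) between $\mathbb P$ and $\mathbb Q$ is $\|\mathbb P-\mathbb Q\|$.

Examples include maximum mean discrepancy (MMD), star discrepancy and the 1-Wasserstein distance.

Throughout, we fix a horizon $N$ and a moment $p\ge1$. For a random vector or scalar $Y$ we write $[\![Y]\!]=(\mathbb E\|Y\|^p)^{1/p}$, and we set
$$\lambda=p\log(eN).$$
The case $p=1$ suffices on a first reading. Our benchmark is the best split of a random sample, found with hindsight and unlimited computation.

**Definition 2 (Halving profile).** For $x_1,x_2,\dots$ i.i.d. from $\mathbb P$, let
$$\operatorname{imb}_k=\frac12\min\Big\{\Big\|\sum_{i=1}^{2k}\varepsilon_i\delta_{x_i}\Big\|:\ \varepsilon_i=\pm1,\ \sum_i\varepsilon_i=0\Big\},\qquad H_N=\max_{k\le N}\,[\![\operatorname{imb}_k]\!].$$

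Thus $\operatorname{imb}_k/k$ is the IPM between $2k$ sample points and their best $k$-point subset.

### 1.2 Our contributions

1. **Online coresets for every IPM.** Universal thinning has error at most $C\lambda^{15}H_N/N$ (Thm. 1). It needs no kernel and no knowledge of $\mathbb P$, and it makes polynomially many evaluations of the IPM. It also handles Markov chain input (Cor. 1).

2. **Optimality.** For halving, the guarantee is near-optimal among online rules for each pair $(\mathcal F,\mathbb P)$. For each $\mathcal F$, it is near-minimax among all thinning procedures (Thm. 2).

3. **Online vector balancing in normed spaces.** For i.i.d. vectors from an unknown law, online signs come within a factor $C\lambda^{15}$ of the largest offline discrepancy of any prefix (Cor. 3). To our knowledge, no comparison of this kind was known for general norms and distributions.

4. **A formula for discrepancy.** Up to logarithmic factors, this common value is a Rademacher complexity with an $L^1$ penalty (Cor. 4). The main step shows that if random samples have low discrepancy, then *every* signed sum of a sample can nearly be cancelled by biasing the signs of fresh points (Thm. 3).

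Sec. 2 states our requirements, and Sec. 3 describes the algorithm. Secs. 4 and 5 give the thinning and balancing guarantees. Sec. 6 discusses related work and limitations. Proofs are in the appendices.

**Notation.** We write $[k]=\{1,\dots,k\}$. The letter $C$ denotes a universal constant that may change from line to line. The symbols $\sigma_i$ denote independent uniform signs.

## 2 Input Point and Function Class Requirements

**Assumption 1.** The class $\mathcal F$ is a countable set of $\mathbb P$-integrable functions on a measurable space. The input points are i.i.d. from $\mathbb P$, and $[\![\delta_{x_1}-\mathbb P]\!]<\infty$.

Countability only ensures measurability. It covers any class whose members are bounded pointwise limits from a countable subclass.

The balancing results are stated for *vectors*, meaning elements of $\ell^\infty(\mathcal F)$ for a countable index set $\mathcal F$. Every separable normed space embeds isometrically in such a space, and a signed measure $\mu$ is identified with $(\mu f)_{f\in\mathcal F}$. A random vector has measurable coordinates and finite $[\![\cdot]\!]$. Expectations are taken coordinatewise.

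## 3 Universal Thinning

As in kernel halving (Dwivedi and Mackey, 2024), we turn a choice between two points into the choice of a sign.

> **Algorithm 1: Universal thinning** (block size $b\ge2$)
>
> For $t=1,\dots,N$:
> 1. Receive the next $b$ input points $x_{t,1},\dots,x_{t,b}$.
> 2. Set $v_t=\frac12(\delta_{x_{t,1}}-\delta_{x_{t,2}})$ and $w_t=\frac12(\delta_{x_{t,1}}+\delta_{x_{t,2}})-\frac1b\sum_{j=1}^b\delta_{x_{t,j}}$.
> 3. Pass $(v_t,w_t)$ to Alg. 2 and obtain a sign $\varepsilon_t$.
> 4. Keep $x_{t,1}$ if $\varepsilon_t=1$, and keep $x_{t,2}$ otherwise.

If $\mathbb Q_t$ is the empirical distribution of the first $t$ kept points, then
$$t(\mathbb Q_t-\mathbb P_{bt})=\sum_{s\le t}(\varepsilon_sv_s+w_s).\tag{1}$$
When $\mathbb P$ is known, we may take $b=2$ and replace the block average in $w_t$ by $\mathbb P$. We call this *target mode*. Identity (1) then holds with $\mathbb P$ in place of $\mathbb P_{bt}$.

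**The self-correcting walk.** If the sign given to $v$ has mean $-h(v)$, the sum in (1) drifts by $-\mathbb E[h(v)v]$ per round. The walk uses such drifts to undo past errors. It fits a correction to each dyadic interval of rounds and applies it during the rounds that follow. Later it exchanges the corrections of two short intervals for the correction of their union.

The following weights schedule these exchanges. A *dyadic interval* is a set $I=\{e-k+1,\dots,e\}$, where $k$ is a power of two and $e$ is a positive multiple of $k$. Its parent $I^+$ is the dyadic interval of length $2k$ that contains it. Define
$$\rho_I(t)=\min\{1,(t-e)_+/k\},\qquad \kappa_I(t)=\rho_I(t)-\rho_{I^+}(t),\qquad \dot\kappa_I(t)=\kappa_I(t)-\kappa_I(t-1).$$
These weights vanish until $I$ has ended. Set
$$J=\lfloor\log_2N\rfloor+1,\qquad \beta=\frac1{3J},\qquad R=\lceil(120J)^2\lambda\rceil .$$

> **Algorithm 2: Self-correcting walk**
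>
> Output the sign $+1$ in the first $RJ$ rounds, and then work in epochs. An epoch that starts after $s$ rounds lasts $\lfloor s/(RJ)\rfloor$ rounds. It uses $v_1,\dots,v_s$ as *spare vectors* and ignores the rest of the past.
>
> Number the rounds of an epoch $t=1,2,\dots$. In round $t$:
> 1. Compute the bias $q_t=\sum_I|I|\,\dot\kappa_I(t)\,h_I(v_t)$.
> 2. Output $\varepsilon_t=1$ with probability $(1-q_t)/2$, and $\varepsilon_t=-1$ otherwise.
> 3. Record the unplanned error $\xi_t=\varepsilon_tv_t+w_t+\sum_I\dot\kappa_I(t)\,c_I$.
> 4. For each dyadic $I$ ending at $t$, set $\xi_I=\sum_{j\in I}\xi_j$ and $(c_I,h_I)=\mathrm{FIT}(\xi_I,|I|)$.

**Fitting a correction.** FIT approximates an error by a combination of spare vectors with small coefficients. It gives a new vector the coefficient that the vector would have received as one of the spares.

> **Algorithm 2a: $\mathrm{FIT}(\xi,k)$**
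>
> For a tuple $y=(y_1,\dots,y_k)$, let $a(y)\in[-\beta,\beta]^k$ minimize $\|\xi-\sum_ia_iy_i\|$ to within $\frac1k\sum_i\|y_i\|$. Any solver that is a fixed measurable function of $(\xi,y)$ may be used.
>
> Take the next $R$ unused $k$-tuples $y^1,\dots,y^R$ of spare vectors, and draw independent uniform indices $i_1,\dots,i_R\in[k]$. Return
> $$c=\frac1R\sum_{r=1}^R\sum_{i=1}^ka_i(y^r)\,y_i^r,\qquad h(v)=\frac1R\sum_{r=1}^Ra_{i_r}\big(y^r[i_r\leftarrow v]\big),$$
> where $y[i\leftarrow v]$ is $y$ with its $i$-th entry replaced by $v$.

App. C checks that $|q_t|\le1$ and that the spares never run out.

**Complexity.** On average a round solves $O(\lambda^4)$ convex programs over a box in at most $N$ variables. The tolerance is at least $1/N$ times the range of the objective. The ellipsoid method therefore needs only polynomially many evaluations of $\|\cdot\|$ (Grötschel et al., 1988). Outside target mode, all evaluations are at signed measures supported on the input points.

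## 4 IPM Guarantees

### 4.1 IPM guarantees for universal thinning

Our main result is proved in App. D.

**Theorem 1 (IPM guarantee for universal thinning).** Under Assump. 1, for every $b\ge2$ and $t\le N$,
$$[\![\mathbb Q_t-\mathbb P_{bt}]\!]\le C\lambda^{15}\,\frac{H_N}{t}.$$
In target mode, the same bound holds for $[\![\mathbb Q_t-\mathbb P]\!]$.

**Remark 1 (Anytime guarantee).** Take $p=\log(eN/\delta)$ with $\delta\in(0,1)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ the error is at most $C\lambda^{15}H_N/t$ for all $t\le N$ simultaneously.

**Remark 2 (Fixed datasets).** To compress an arbitrary dataset, let $\mathbb P$ be its empirical distribution and run target mode on points drawn with replacement.

The next two corollaries are proved in App. F. In both, $p=1$.

**Corollary 1 (IPM guarantee for MCMC).** Suppose that $|f|\le1$ for all $f\in\mathcal F$. Let $n=bN$, and let $T$ be a divisor of $N$ such that
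$$\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(x_{i+T}\mid x_0,\dots,x_i),\mathbb P\big)\le n^{-2}\quad\text{for all }i\ge0.$$
Split $x_T,\dots,x_{T+n-1}$ into $T$ interleaved sequences and run Alg. 1 on each. The $N$ kept points satisfy
$$\mathbb E\|\mathbb Q_N-\mathbb P_n\|\le CT\lambda^{15}H_N/N+2/n.$$

A lag $T=O(\log n)$ suffices for a geometrically ergodic chain, meaning here that $d_{\rm TV}(K^T(x,\cdot),\mathbb P)\le V(x)r^T$ for its transition kernel $K$, with $r<1$ and $\sup_i\mathbb EV(x_i)<\infty$.

**Corollary 2 (IPM rates for universal thinning).** For every target, $\mathbb E\|\mathbb Q_N-\mathbb P_{bN}\|$ is at most $\log^{15}(eN)$ times the entry below, up to a constant that depends only on the class.

| Class $\mathcal F$ | Rate |
|---|---|
| Indicators of sets that cut out $O(m^\nu)$ subsets of any $m$ points, $\nu>1$ | $N^{-1/2-1/(2\nu)}$ |
| Indicators of axis-parallel boxes in $\mathbb R^d$ | $N^{-1}\log^{d-1/2}(eN)$ |
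| Unit ball of a separable RKHS with $\mathbf k(x,x)\le1$ | $N^{-1}\big(\sum_j\min\{2,N\mu_j\}\big)^{1/2}$ |

Here the $\mu_j$ are the eigenvalues of the covariance operator of $\mathbf k(x,\cdot)$ under $\mathbb P$.

Halfspaces in $\mathbb R^d$, $d\ge2$, have $\nu=d$, and the exponent then matches the lower bound of Alexander (1990). The last row needs neither a square-root kernel nor a tail condition.

### 4.2 Optimality

Let $M_N$ be the supremum of $N\min_{\mathbb Q}\|\mathbb P-\mathbb Q\|$ over all finitely supported $\mathbb P$. Here $\mathbb Q$ ranges over empirical distributions of $N$ points from the support of $\mathbb P$, with repetition allowed. Every thinning procedure outputs such a $\mathbb Q$. Its worst-case error against $\mathbb P$ is therefore at least $M_N/N$, however much input and time it has. The following result is proved in App. E.

**Theorem 2 (Optimality of universal thinning).** Under Assump. 1:

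**(a) Every target, online rules.** Suppose that an algorithm reads $2N$ input points in pairs, decides which points of a pair to keep before reading the next pair, and keeps exactly $N$ points. It may be randomized and may know $\mathbb P$ and $N$. Then
$$[\![\mathbb Q_N-\mathbb P_{2N}]\!]\ge \frac{H_N}{6N}.$$

**(b) Worst target, all rules.** For every $\mathbb P$, $H_N\le C\log(eN)\,M_N$.

By (a), the optimal online halving error is $H_N/N$ up to logarithmic factors for every $(\mathcal F,\mathbb P)$. By (b), any worst-case existence theorem for unweighted coresets becomes a guarantee for Alg. 1, at the cost of logarithmic factors.

**Remark 3 (Logarithms and randomness are both needed).** Let $\mathcal F$ consist of indicators of half-lines. Alternating signs in sorted order shows that $H_N\le1/2$. Yet for uniform $\mathbb P$ on $[0,1]$, every sequence has $\max_{t\le N}t\|\mathbb Q_t-\mathbb P\|=\Omega(\log N)$ (Schmidt, 1972).

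The input also cannot be an arbitrary oblivious sequence (see Jiang et al., 2019). Let each $x_i$ be the midpoint of an interval that then shrinks to a random half. For $\theta$ in the final interval, $\sum_i\varepsilon_i(2\cdot\mathbf 1\{x_i\le\theta\}-1)$ is a simple random walk under any online signs. The discrepancy is then of order $\sqrt N$.

## 5 Self-correcting Walk Guarantees

Let $v,v_1,v_2,\dots$ be i.i.d. vectors, and define the offline benchmark
$$D_N=\max_{k\le N}\Big[\!\Big[\min_{\varepsilon\in\{\pm1\}^k}\Big\|\sum_{i\le k}\varepsilon_iv_i\Big\|\Big]\!\Big].$$
Let $\mathcal G$ be the countable set of functionals $g=\sum_f\alpha_ff$, where the $\alpha_f$ are rational, finitely many are nonzero, and $\sum_f|\alpha_f|\le1$. Write $|g|_1=\mathbb E|g(v)|$. The *excess* of a vector $x$ at level $a\ge0$ is
$$\operatorname{ex}(x;a)=\sup_{g\in\mathcal G}\{g(x)-a|g|_1\}.$$
For finite $\mathcal F$, duality shows that this is the distance from $x$ to the convex set $\{\mathbb E[h(v)v]:|h|\le a\}$. The excess thus measures the part of $x$ that $a$ rounds of drift cannot undo.

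**Definition 3 (Absorption).** Let $A\ge1$. A pair $(v,w)$ is *$(A,\Delta)$-absorbing* if $[\![v]\!]+[\![w]\!]\le\Delta$ and, for all $k\le N$, i.i.d. copies satisfy
$$\Big[\!\Big[\sup_{g\in\mathcal G}\Big\{\sum_{i\le k}\big(|g(v_i)|+|g(w_i)|\big)-Ak|g|_1\Big\}\Big]\!\Big]\le\Delta.$$

The supremum is the largest excess at level $Ak$ of any signed sum of these vectors. Thm. 1 follows from the next two results, proved in Apps. B and C.

**Theorem 3 (Low discrepancy implies absorption).** The pair $(v,0)$ is $(C\lambda^2,C\lambda^2D_N)$-absorbing.

**Theorem 4 (Absorption implies online balance).** Let $(v_t,w_t)$ be i.i.d. and $(A,\Delta)$-absorbing, with $\mathbb Ew_t=0$. For all $t\le N$, the signs of Alg. 2 satisfy
$$\Big[\!\Big[\sum_{s\le t}(\varepsilon_sv_s+w_s)\Big]\!\Big]\le CA^2\lambda^9\Delta.$$

Taking $w_t=0$ gives our balancing result. Its lower bound holds for any signs, by the definition of $D_N$.

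**Corollary 3 (Online vector balancing in a normed space).** For i.i.d. vectors with any law, the signs of Alg. 2 satisfy
$$D_N\le\max_{t\le N}\Big[\!\Big[\sum_{s\le t}\varepsilon_sv_s\Big]\!\Big]\le C\lambda^{15}D_N.$$

The two theorems also replace the minimum over $2^k$ signings by the value of a concave maximization. The proof is in App. F.

**Corollary 4 (Discrepancy as a penalized Rademacher complexity).** Let
$$\Lambda_N=[\![v]\!]+\max_{k\le N}\Big[\!\Big[\sup_{g\in\mathcal G}\Big\{\sum_{i\le k}\sigma_ig(v_i)-k\,\mathbb E|g(v)|\Big\}\Big]\!\Big].$$
Then $\Lambda_N\le C\lambda^7D_N$ and $D_N\le C\lambda^9\Lambda_N$.

## 6 Discussion

For random input, Hilbert geometry, knowledge of the target and knowledge of future points each improve the balance of a growing sample by at most logarithmic factors. Whatever the function class, the best online balance is set by how well random samples can be split.

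### 6.1 Related work on thinning

**Kernel methods.** Kernel thinning has been extended to kernels without square roots (Dwivedi and Mackey, 2022), accelerated (Shetty et al., 2022) and analyzed through the kernel spectrum (Li et al., 2024; Carrell et al., 2025). All of these results rest on a given kernel. Their logarithmic factors and running times are much smaller than ours.

**Boxes.** Dwivedi et al. (2019) thin uniform points online to star discrepancy $N^{-1}\log^{2d+O(1)}N$. Smirnov and Vershynin (2025) obtain a similar two-sample bound for an unknown law. Both constructions are specific to boxes.

**General classes.** Repeated offline halving turns a worst-case discrepancy bound into a coreset (see Karnin and Liberty, 2019). Its streaming form later discards points that it had kept. Mendelson (2011) bounds the offline discrepancy of function classes on random samples by chaining.

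### 6.2 Related work on vector balancing

**Online walks.** Alweiss et al. (2021), Kulkarni et al. (2024) and Aden-Ali (2026) keep signed sums of Euclidean unit vectors sub-Gaussian. Bansal et al. (2020, 2021) treat i.i.d. vectors from a known law in $\mathbb R^d$ and approach classical worst-case bounds. Sharp results for particular laws in $\ell_\infty^d$ appear in Fiedler et al. (2026), Jo and Lee (2026), and Altschuler and Tikhomirov (2026).

**Hereditary benchmarks.** The closest general results compare with *hereditary* discrepancy, the largest discrepancy of any subset. Dadush et al. (2018) do so offline for every norm on $\mathbb R^d$. Nikolov et al. (2026) do so online for $\ell_\infty^d$, losing factors logarithmic in $d$. Cor. 3 has no dependence on $d$.

Our benchmark can also be polynomially smaller. In Euclidean $\mathbb R^d$, let $N=d^4$. Let $v$ be a uniformly chosen basis vector, scaled by $d^{-1/2}$ except with probability $d^{-3}$. The sample contains order $d$ distinct unscaled vectors, so its hereditary discrepancy has order $\sqrt d$. But $D_N=O(1)$ for $p=1$. Indeed, a prefix of length at most $d^3$ has at most one unscaled vector on average, and a longer prefix has, with overwhelming probability, enough scaled vectors to cancel the unscaled ones.

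### 6.3 Sources of the proof ideas

Biasing signs to shrink an accumulated error is the principle of the self-balancing walk (Alweiss et al., 2021). The sorting step in App. B is a form of the shifting argument behind the Sauer–Shelah lemma and the contraction principle (Ledoux and Talagrand, 1991). The extrapolation step is in the spirit of Pisier's (1982) treatment of the Rademacher projection. Inequality (7) is an additive analogue of the approximation of zonoids by zonotopes (Bourgain et al., 1989). FIT combines bagging (Breiman, 1996) with the leave-one-out symmetry of Haussler et al. (1994). Rademacher complexities with a quadratic penalty were studied by Liang et al. (2015).

### 6.4 Limitations and future directions

Our results concern rates. With exponent 15 and many convex programs per round, Alg. 1 is not a practical replacement for kernel thinning, and we do not know the best exponent. Optimality for each individual target is proved only for halving. When $b$ is large, a rule that considers every point of a block can do better for some targets, for example by keeping antipodal pairs. Characterizing that regime remains open.

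## Appendix A: Appendix Notation and Tools

The set $\mathcal G$ is symmetric and contains $0$. We use the following immediate properties of the excess without comment. It is nonincreasing in $a$, and
$$\operatorname{ex}(x+y;a+a')\le\operatorname{ex}(x;a)+\operatorname{ex}(y;a'),\qquad\operatorname{ex}(sx;|s|a)=|s|\operatorname{ex}(x;a),$$
$$0\le\operatorname{ex}(x;a)\le\|x\|\le\operatorname{ex}(x;a)+a\,\mathbb E\|v\|.$$
Moreover, $\operatorname{ex}(\mathbb E[cv\mid\mathcal A];a)=0$ whenever $c$ is a random scalar with $|c|\le a$ and $v$ is independent of $\mathcal A$. We write $\mathbb E_v$ for expectation over a fresh copy of $v$ alone.

**Lemma 1 (Symmetrization).** For $a\ge0$ and either choice of sign,
$$\Big[\!\Big[\sup_g\Big\{\pm\Big(\sum_{i\le k}|g(v_i)|-k|g|_1\Big)-2a|g|_1\Big\}\Big]\!\Big]\le2\Big[\!\Big[\operatorname{ex}\Big(\sum_{i\le k}\sigma_iv_i;a\Big)\Big]\!\Big].$$

*Proof.* By Jensen's inequality we may replace $k|g|_1$ by $\sum_i|g(v_i')|$ for independent copies $v_i'$. Swapping $v_i$ and $v_i'$ at random and applying the triangle inequality gives the bound
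$$2\Big[\!\Big[\sup_g\Big\{\sum_i\sigma_i|g(v_i)|-a|g|_1\Big\}\Big]\!\Big].$$
We remove the absolute values one at a time, conditioning on everything except $\sigma_i$. For bounded functions $\alpha,\varphi$ on $\mathcal G$, the larger of the two numbers $\sup(\alpha\pm\varphi)$ equals $\sup(\alpha+|\varphi|)$. The smaller is at least $\sup(\alpha-|\varphi|)$. All our suprema are nonnegative, so no removal decreases the $p$-th moment. ∎

**Lemma 2 (Averaging).** Let $X_1,\dots,X_L$ be martingale differences with $[\![\operatorname{ex}(X_\ell;a)]\!]\le B$, and let $\tau=2a\sqrt{L\lambda}$. Then
$$\Big[\!\Big[\operatorname{ex}\Big(\sum_\ell X_\ell;\tau\Big)\Big]\!\Big]\le2LB+\frac{C\tau}{N}\,\mathbb E\|v\|.$$

*Proof.* The excess increases to its limit along finite subsets of $\mathcal F$. By monotone convergence we may therefore take $\mathcal F$ finite.

Fix $\eta>0$. By duality,
$$X_\ell=\mathbb E_v[h_\ell(v)v]+r_\ell,\qquad |h_\ell|\le a,\qquad\|r_\ell\|\le\operatorname{ex}(X_\ell;a)+\eta.$$
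To make this choice measurable, take the first suitable $h_\ell$ in a countable family whose images are dense in $\{\mathbb E[h(v)v]:|h|\le a\}$.

Subtract conditional expectations given the past. This gives $X_\ell=\mathbb E_v[\tilde h_\ell(v)v]+\tilde r_\ell$ with $[\![\tilde r_\ell]\!]\le2(B+\eta)$.

Let $G=\sum_\ell\tilde h_\ell$. For each fixed $v$, the increments of $G(v)$ are martingale differences in predictable intervals of length $2a$. The Azuma–Hoeffding inequality gives
$$\Pr(|G(v)|>\tau+s)\le2e^{-2\lambda}e^{-s^2/(2a^2L)}\qquad(s\ge0).$$
Hence $[\![(|G(v)|-\tau)_+]\!]\le Ca\sqrt{Lp}\,e^{-2\lambda/p}\le C\tau/N$.

Clip $G$ to $[-\tau,\tau]$. The clipped function contributes no excess at level $\tau$. The remainder contributes at most $\mathbb E_v[(|G(v)|-\tau)_+\|v\|]$. Apply Minkowski's integral inequality and let $\eta\to0$. ∎

## Appendix B: Proof of Thm. 3 (Low discrepancy implies absorption)

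Fix $k\le N$, and note that $[\![v]\!]\le D_N$.

**Step 1: balanced coefficients that correlate with random signs.** Condition on $v_1,\dots,v_k$. For $S\subseteq[k]$, let $\eta^S\in\{-1,0,1\}^k$ be the lexicographically first vector with support $S$ that minimizes $\|\sum_i\eta_iv_i\|$.

Place the set $\{i:\sigma_i=1\}$ at each vertex $\sigma$ of the cube $\{\pm1\}^k$. For $i=1,\dots,k$ in turn, consider every edge in direction $i$. Exchange its two sets if necessary, so that the set with the larger value of $\eta_i^S$ sits at the end with $\sigma_i=1$. Let $\pi(\sigma)$ be the set that finishes at $\sigma$. Then $\pi$ is a bijection onto the subsets of $[k]$.

Exchanges in directions other than $i$ do not change the $i$-th coordinate of the position of any set. So just before stage $i$, exactly one set on each edge in direction $i$ contains $i$, and the two values of $\eta_i^S$ differ by exactly 1. After stage $i$, the average of $\sigma_i\eta_i^S$ over the cube is $1/2$. Later stages preserve this average.

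Write $z_i=(v_i,\sigma_i)$ and $z=(z_1,\dots,z_k)$, and define
$$a_i(z)=\eta_i^{\pi(\sigma)}-\eta_i^{\pi(-\sigma)},\qquad Y(z)=\sum_ia_i(z)v_i.$$
Given the vectors and $\sigma_i$, the mean of $\eta_i^{\pi(\pm\sigma)}$ is $\bar\eta_i\pm\sigma_i/2$, where $\bar\eta_i$ is the average of $\eta_i^S$ over all $S$. Also, each of $\pi(\pm\sigma)$ is a uniform subset that is independent of the vectors. Therefore
$$|a_i|\le2,\qquad\mathbb E[a_i\mid z_i]=\sigma_i,\qquad[\![Y]\!]\le2D_N.\tag{2}$$

**Step 2: partial resampling.** Let $\theta\in(0,1]$. Form $z^\theta$ by keeping each $z_j$ with probability $\theta$ and otherwise replacing it by an independent copy. Let $a_i^\theta(z)$ be the mean of $a_i$ when this is done to every coordinate except the $i$-th. With $z'=(v',\sigma')$ a fresh copy,
$$\mathbb E[Y(z^\theta)\mid z]=\theta\sum_ia_i^\theta(z)v_i+(1-\theta)\sum_i\mathbb E\big[a_i^\theta(z[i\leftarrow z'])\,v'\mid z\big].$$
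The last sum has zero excess at level $2k$. Since $z^\theta$ has the same law as $z$, Jensen's inequality and (2) give
$$\Big[\!\Big[\operatorname{ex}\Big(\sum_ia_i^\theta v_i;\frac{2k}\theta\Big)\Big]\!\Big]\le\frac{2D_N}\theta.\tag{3}$$

**Step 3: extrapolation to $\theta=0$.** Given $z_i$, take the Hoeffding decomposition of $a_i$ in the other $k-1$ variables (O'Donnell, 2014, Ch. 8). It writes $a_i=\sum_{j\ge0}a_{i,j}$ with conditionally orthogonal terms, and resampling multiplies $a_{i,j}$ by $\theta^j$. By (2),
$$a_i^\theta=\sigma_i+\sum_{j\ge1}\theta^ja_{i,j},\qquad\sum_j\mathbb E[a_{i,j}^2\mid z_i]\le4.$$

Let $m=\lceil2\lambda\rceil$. Map $[-1,1]$ affinely and increasingly onto $[\frac1{8m^2},\frac12]$. Let $\theta_0,\dots,\theta_m$ be the images of the points where the Chebyshev polynomial $T_m$ equals $\pm1$. Let $\omega_\ell$ be the value at $0$ of the Lagrange basis polynomial for $\theta_\ell$. Then
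$$\sum_\ell\omega_\ell=1,\qquad\sum_\ell\omega_\ell\theta_\ell^j=0\quad(1\le j\le m).$$
The $\omega_\ell$ alternate in sign, as do the values of $T_m$ at the nodes. Interpolating $T_m$ therefore yields
$$\sum_\ell|\omega_\ell|=T_m\Big(\frac{4m^2+1}{4m^2-1}\Big)=\cosh\Big(m\log\frac{2m+1}{2m-1}\Big)\le\cosh(\log3)<2.$$
In particular, $|\sum_\ell\omega_\ell\theta_\ell^j|\le2^{-m}$ for $j>m$.

The remainder $r_i=\sum_\ell\omega_\ell a_i^{\theta_\ell}-\sigma_i$ thus satisfies $|r_i|\le5$ and $\mathbb E[r_i^2\mid z_i]\le4^{1-m}$. It follows that $\mathbb E[|r_i|^p\mid z_i]\le5^p2^{-m}$, and so
$$[\![r_iv_i]\!]\le5\cdot2^{-m/p}[\![v]\!]\le5D_N/N.$$
Combining (3) at the nodes $\theta_\ell$ with weights $\omega_\ell$ gives
$$\Big[\!\Big[\operatorname{ex}\Big(\sum_i\sigma_iv_i;\,32m^2k\Big)\Big]\!\Big]\le(32m^2+5)D_N.$$
By Lem. 1, $(v,0)$ is $\big(1+64m^2,\,(64m^2+10)D_N\big)$-absorbing. ∎

## Appendix C: Proof of Thm. 4 (Absorption implies online balance)

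Write $\Delta'=A^2\lambda\Delta$.

### C.1 Noise has small excess at a small level

Absorption controls the excess at level $Ak$, but $k$ rounds can supply only level $k$. For martingales we can lower the level.

**Lemma 3 (Adapted sums).** Let $(v_t,w_t)$ be as in Thm. 4. Suppose that $(v_t,w_t)$ and a sign $\varepsilon_t$ are adapted to a filtration $(\mathcal A_t)$, with $(v_t,w_t)$ independent of $\mathcal A_{t-1}$. Set
$$\zeta_t=\varepsilon_tv_t+w_t-\mathbb E[\varepsilon_tv_t\mid\mathcal A_{t-1}].$$
For any interval $I$ of $k\le N$ rounds and any $\gamma\in(0,1]$,
$$\Big[\!\Big[\operatorname{ex}\Big(\sum_{t\in I}\zeta_t;\gamma k\Big)\Big]\!\Big]\le C\gamma^{-2}\Delta'.$$

*Proof.* Let $L=\lceil64A^2\lambda/\gamma^2\rceil$. If $k\le L$, the claim follows from $[\![\zeta_t]\!]\le2\Delta$.

Otherwise, split $I$ into $L$ consecutive pieces of length at most $2k/L$. Their sums $X_\ell$ are martingale differences. Each conditional mean $\mathbb E[\varepsilon_tv_t\mid\mathcal A_{t-1}]$ has zero excess at level 1, and Def. 3 covers all signs at once. Hence $[\![\operatorname{ex}(X_\ell;4Ak/L)]\!]\le\Delta$. Now apply Lem. 2, in which $\tau=8Ak\sqrt{\lambda/L}\le\gamma k\le N$. ∎

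### C.2 The schedule

Let $I$ have length $k$ and endpoint $e$. Its parent ends at $e$ or at $e+k$. Consequently,
$$0\le\kappa_I\le1,\qquad|\dot\kappa_I|\le1/k,\qquad\kappa_I(t)=0\ \text{ unless }\ e<t<e+3k.\tag{4}$$
So for each $t\le N$, at most three intervals of each length have $\kappa_I(t)\ne0$, which makes at most $3J$ in total. The same count holds for $\dot\kappa_I(t)$. Since $|h_I|\le\beta$, we obtain $|q_t|\le3J\beta=1$.

Telescoping along the ancestors of $\{j\}$ gives
$$\sum_{I\ni j}\kappa_I(t)=\rho_{\{j\}}(t)=\mathbf 1\{j<t\}.\tag{5}$$

An epoch of length $\ell$ uses at most $RJ\ell$ spares, so enough are available. They are used in a fixed order and are independent of the inputs of the epoch. Thus each call to FIT receives i.i.d. vectors that are independent of everything computed earlier in the epoch.

### C.3 One epoch

Let $S_t=\sum_{j\le t}(\varepsilon_jv_j+w_j)$ within the epoch. By the definition of $\xi_t$ and by (5),
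$$S_t=\sum_{j\le t}\xi_j-\sum_I\kappa_I(t)c_I=\xi_t+\sum_I\kappa_I(t)(\xi_I-c_I).\tag{6}$$
We bound $\xi_I-c_I$ in four steps.

**Step 1: a sample approximates all $L^1$ norms.** For a tuple $y$ of $k\le N$ i.i.d. copies of $v$, let $U(y)$ be the least nonnegative number such that
$$\tfrac12k|g|_1-U(y)\le\sum_i|g(y_i)|\le\tfrac32k|g|_1+U(y)\quad\text{for all }g\in\mathcal G.\tag{7}$$
The pair $(v,0)$ is also $(A,\Delta)$-absorbing. Apply Lem. 3 to it with independent uniform signs and $\gamma=1/4$, and then apply Lem. 1 with $a=k/4$. This gives $[\![U(y)]\!]\le C\Delta'$.

**Step 2: the planned drift is close to the true drift.** For $|I|=k$, let $e_I=c_I-k\,\mathbb E_v[h_I(v)v]$. Then $e_I=\frac1R\sum_rX_r$, where
$$X_r=\sum_ia_i(y^r)y_i^r-k\,\mathbb E_v\big[a_{i_r}(y^r[i_r\leftarrow v])\,v\big].$$
Condition on everything computed in the epoch before this call to FIT. The $X_r$ are then independent. They have mean zero because $i_r$ is uniform and $y^r[i\leftarrow v]$ has the same law as $y^r$.

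By the upper bound in (7), $\operatorname{ex}(X_r;\frac52\beta k)\le\beta U(y^r)$. Apply Lem. 2 and divide by $R$. The resulting level is $5\beta k\sqrt{\lambda/R}\le\beta k/(24J)$, so
$$\Big[\!\Big[\operatorname{ex}\Big(e_I;\frac{\beta|I|}{24J}\Big)\Big]\!\Big]\le C\Delta'.\tag{8}$$
This bound holds however large $\xi_I$ is, so the argument is not circular.

**Step 3: the unplanned error has small excess.** Let $\mathcal A_t$ be generated by everything the epoch has used through round $t$. By construction,
$$\mathbb E[\varepsilon_tv_t\mid\mathcal A_{t-1}]=-\sum_I\dot\kappa_I(t)\,|I|\,\mathbb E_v[h_I(v)v].$$
Hence $\xi_t=\zeta_t+\sum_I\dot\kappa_I(t)e_I$. For a dyadic interval $I_0=\{s+1,\dots,s+k\}$, this gives
$$\xi_{I_0}=\sum_{t\in I_0}\zeta_t+\sum_I\big(\kappa_I(s+k)-\kappa_I(s)\big)e_I.$$
By (4), the second sum has at most $6J$ nonzero terms, with coefficients of size at most $\min\{1,k/|I|\}$. By (8), the excess of this sum at level $\beta k/4$ has $[\![\cdot]\!]\le CJ\Delta'$. Lem. 3 with $\gamma=\beta/4$ handles the first sum. Together,
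$$[\![\operatorname{ex}(\xi_{I_0};\beta k/2)]\!]\le CJ^2\Delta'.\tag{9}$$

**Step 4: the fit is accurate.** By the minimax theorem and the lower bound in (7),
$$\min_{a\in[-\beta,\beta]^k}\Big\|\xi-\sum_ia_iy_i\Big\|=\sup_{g\in\mathcal G}\Big\{g(\xi)-\beta\sum_i|g(y_i)|\Big\}\le\operatorname{ex}(\xi;\beta k/2)+\beta U(y).$$
The tolerance of the solver adds at most $[\![v]\!]\le\Delta$. Averaging over the $R$ tuples and using (9) gives $[\![\xi_I-c_I]\!]\le CJ^2\Delta'$.

The case $k=1$ of (9) also gives $[\![\xi_t]\!]\le CJ^2\Delta'$. The sum in (6) has at most $3J$ nonzero terms, so
$$[\![S_t]\!]\le CJ^3\Delta'\le CA^2\lambda^4\Delta.$$

### C.4 All epochs

The first $RJ$ rounds contribute at most $RJ\Delta\le C\lambda^4\Delta$. Each epoch multiplies the number of completed rounds by at least $1+1/(2RJ)$. There are therefore at most $CRJ\log(eN)\le C\lambda^5$ epochs. The triangle inequality, which needs no independence between epochs, completes the proof. ∎

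## Appendix D: Proof of Thm. 1 (IPM guarantee for universal thinning)

Let $u=\delta_x-\mathbb P$, and let $D_N$ be the offline benchmark for $u$. Signs that sum to zero cancel $\mathbb P$, so $2k$ copies of $u$ have discrepancy at most $2\operatorname{imb}_k$. One further copy adds at most
$$[\![u]\!]\le[\![\delta_{x_1}-\delta_{x_2}]\!]=2[\![\operatorname{imb}_1]\!],$$
by Jensen's inequality. Hence $D_N\le4H_N$. By Thm. 3, $(u,0)$ is $(A,\Delta)$-absorbing with $A=C\lambda^2$ and $\Delta=C\lambda^2H_N$.

Let $u_{t,j}=\delta_{x_{t,j}}-\mathbb P$. In either mode, $\mathbb Ew_t=0$, $[\![v_t]\!]+[\![w_t]\!]\le3[\![u]\!]$, and
$$|g(v_t)|+|g(w_t)|\le|g(u_{t,1})|+|g(u_{t,2})|+\frac1b\sum_j|g(u_{t,j})|.$$
Jensen's inequality also gives $\mathbb E|g(u)|\le2\,\mathbb E|g(v_t)|$. Applying the absorption of $u$ to each sequence $(u_{t,j})_t$ shows that $(v_t,w_t)$ is $(6A,3\Delta)$-absorbing. Thm. 4 and (1) now give the claim. ∎

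## Appendix E: Proof of Thm. 2 (Optimality of universal thinning)

### E.1 Part (a)

Give the sign $+1$ to kept points and $-1$ to the others. Let $S=\sum_i\varepsilon_i\delta_{x_i}=2N(\mathbb Q_N-\mathbb P_{2N})$. All reruns below use the same random seed.

Resample the last $j$ pairs and rerun the algorithm to obtain $S'$. Then $S-S'$ is a signed sum of $4j$ i.i.d. point masses whose signs sum to zero. Hence $[\![\operatorname{imb}_{2j}]\!]\le[\![S]\!]$ for $j\le N$.

Next, draw fresh points $x,y,z$. Let $S^1,S^2,S^3$ be the results when the last pair is $(x,y)$, $(y,z)$ and $(z,x)$ respectively. Let $\psi$ be the common signed sum of the earlier points. The sum of the last two signs is determined by the earlier signs, and there are two cases.

- If the sum is $\pm2$, then $\delta_x-\delta_y=\pm(S^3-S^2)$.
- If the sum is $0$, then $S^1=\psi+s_1(\delta_x-\delta_y)$, $S^2=\psi+s_2(\delta_y-\delta_z)$ and $S^3=\psi+s_3(\delta_z-\delta_x)$ for some signs $s_i$. Thus $\sum_is_iS^i$ is an odd multiple of $\psi$, and $\|\psi\|\le\sum_i\|S^i\|$.

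In both cases $\|\delta_x-\delta_y\|\le\|S^1\|+\sum_i\|S^i\|$, so $[\![\operatorname{imb}_1]\!]\le2[\![S]\!]$. Finally, $[\![\operatorname{imb}_{2j+1}]\!]\le[\![\operatorname{imb}_{2j}]\!]+[\![\operatorname{imb}_1]\!]$. We conclude that $H_N\le3[\![S]\!]$. ∎

### E.2 Part (b)

We use the tightness of the volume lower bound (Dadush et al., 2018) in the following form. *If $K\subset\mathbb R^m$ is a symmetric convex body and every coordinate section $K\cap\mathbb R^S$ has $|S|$-dimensional volume at least 1, then $C\log(em)K$ contains a point of $\{\pm1\}^m$.*

Assume that $M=M_N<\infty$, and fix any points $x_1,\dots,x_{2k}$ with $k\le N$. A target with mass $1/(2N)$ at $x_i$ and the rest at $x_j$ shows that $\|\delta_{x_i}-\delta_{x_j}\|\le2M$. We may therefore assume that $M>0$. On $\mathbb R^{2k}$, define the norm
$$\|a\|_\circ=\Big\|\sum_ia_i(\delta_{x_i}-\delta_{x_1})\Big\|+M\Big|\sum_ia_i\Big|+\frac MN\|a\|_\infty.$$
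Each basis vector has norm at most $4M$.

Let $1\le|S|\le N$ and $z\in[0,1)^S$. Increase one coordinate of $z$ to obtain $z'$ with sum $N$. Apply the definition of $M$ to the target $\frac1N\sum_iz_i'\delta_{x_i}$. This gives a nonnegative $q\in\mathbb Z^S$ with sum $N$ and $\|z'-q\|_\circ\le2M$. Subtracting the integer part of the increase from $q$ shows that $z$ is within $6M$ of $\mathbb Z^S$.

So the integer translates of the ball of radius $6M$ in $\mathbb R^S$ cover $\mathbb R^S$, and that ball has volume at least 1.

Apply the cited result to the first $k$ coordinates and to the last $k$. This gives $\varepsilon\in\{\pm1\}^{2k}$ with $\|\varepsilon\|_\circ\le CM\log(eN)$. In particular, $|\sum_i\varepsilon_i|\le C\log(eN)$. Flipping half that many signs balances $\varepsilon$, and each flip costs at most $8M$. Hence $\operatorname{imb}_k\le CM\log(eN)$ for every choice of points. ∎

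## Appendix F: Proofs of the Corollaries

**Proof of Cor. 1.** Each interleaved sequence has length $n/T$. Replacing its conditional laws by $\mathbb P$ one at a time shows that it is within total variation $1/n$ of an i.i.d. sequence. Its thinning error is always at most 2. By Thm. 1, its expected error is therefore at most $C\lambda^{15}H_N/(N/T)+2/n$. The overall error is at most the average of these $T$ errors. ∎

**Proof of Cor. 2.** Add the whole space to the family of sets. Any $m$ points then have a signing with discrepancy $O(m^{1/2-1/(2\nu)})$ in the first row (Matoušek, 1995) and $O(\log^{d-1/2}(em))$ in the second (Nikolov, 2017). The same bound applies to $|\sum_i\varepsilon_i|$, so balancing the signs at most doubles it. This bounds $H_N$ in the first two rows.

For the last row we use the Gram–Schmidt walk bound of Harshaw et al. (2024): *vectors $z_i$ of Hilbert norm at most 1 admit random signs with $\mathbb E\langle\sum_i\varepsilon_iz_i,\theta\rangle^2\le\|\theta\|^2$ for all $\theta$.*

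Let $y_i=\frac12(\mathbf k(x_{2i-1},\cdot)-\mathbf k(x_{2i},\cdot))$ and $z_i=(y_i,\mathbf e_i)/\sqrt2$, where the $\mathbf e_i$ are the basis vectors of $\mathbb R^k$. Let $\phi_j$ be the eigenvector for $\mu_j$. Testing against $(\phi_j,0)$ and against $(0,(\langle y_i,\phi_j\rangle)_i)$ gives
$$\mathbb E\Big\langle\sum_i\varepsilon_iy_i,\phi_j\Big\rangle^2\le\min\{2,k\mu_j\}.$$
Summing over $j$ bounds $\mathbb E\operatorname{imb}_k^2$. Thm. 1 now gives all three rates. ∎

**Proof of Cor. 4.** Thm. 3 and Lem. 3, with independent uniform signs and $\gamma=1$, give $\Lambda_N\le C\lambda^7D_N$. Conversely, Lem. 1 with $a=k$ shows that $(v,0)$ is $(3,2\Lambda_N)$-absorbing. Thm. 4 then produces signs that witness $D_N\le C\lambda^9\Lambda_N$. ∎
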